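# Generalization Analysis for Controllable Learning with Arbitrarily Many Task Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

A controllable learner serves many task targets under requirements that arrive at test time, so its guarantees should not deteriorate as targets are added. For $c$ targets and a loss that is $\mu$-Lipschitz in the $\ell_\infty$ norm, existing bounds for general classes multiply the complexity term $\sqrt c\,\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))$ by logarithmic factors. We prove a vector-contraction inequality with constant one for the predictor obtained by running any training algorithm on random halves of the data and averaging. For convex losses, it yields a high-probability bound whose complexity term is at most $4\mu\widetilde{\mathfrak R}_{n}(\mathcal P(\mathcal F))$, with no logarithm and no factor depending on $c$. For every class, this order is minimax optimal among learners with values in its convex hull. Such an excess risk bound is impossible without averaging, and also without convexity. Infinitely many outputs are allowed, so the requirement may be chosen adversarially for each test example. We also derive logarithm-free fast rates and bounds for embedding-based and hypernetwork-based methods.

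## 1. Introduction

In controllable learning, one trained model adjusts its predictions for $c$ task targets to a requirement supplied by the user, such as an edited profile or a preference vector. Zhang et al. (2025) introduced a framework for its generalization analysis. For an $\ell_\infty$-Lipschitz loss, their vector-contraction inequality gives, with probability at least $1-\delta$ and for all $f\in\mathcal F$,

$$
R(f)\le \widehat R_D(f)+3M\sqrt{\frac{\ln(2/\delta)}{2n}}+\frac{24M}{\sqrt n}+192\mu\sqrt c\,\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))\Big(1+\log_2(4en^2c^2\mu^2)\ln\frac{M\sqrt n}{\mu E}\Big). \tag{1}
$$

Here $M$ bounds the loss, $E$ bounds the outputs, and $\mathcal P(\mathcal F)$ is the projection function class. Their main theorem (their Theorem 4.7) instantiates (1) for the weighted Hamming loss.

This leaves two questions: 1) Can the factors depending on $c$ be removed entirely? 2) Which quantity determines the best achievable rate for a given class? *First*, a sharper uniform convergence argument cannot settle the first question. There are classes with complexity $O(1/\sqrt n)$ on which every learner that returns a member of the class has excess risk of order $\sqrt{\ln c/n}$. *Second*, the complexity in (1) is measured on $nc$ points although only $n$ examples are observed, and this can cost a power of $c$.

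In this paper, we answer both questions for convex losses. We construct an average $\hat f$ of empirical risk minimizers such that, with probability at least $1-\delta$ and for all $f\in\mathcal F$,

$$
R(\hat f)\le \widehat R_D(f)+3M\sqrt{\frac{\ln(2/\delta)}{2n}}+4\mu\,\widetilde{\mathfrak R}_{n}(\mathcal P(\mathcal F)). \tag{2}
$$

Moreover, $\widetilde{\mathfrak R}_{n}(\mathcal P(\mathcal F))\le\sqrt{2c}\,\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))$ always holds. Convexity is needed only in the prediction, so $\mathcal F$ may be a class of deep networks. Our contributions are:

- We prove a deterministic vector-contraction inequality for half-sample averages. It has constant one and holds for every class, norm and training algorithm.
- We derive (2), versions for arbitrary training algorithms and non-convex losses, and fast rates.
- We determine the minimax excess risk of every class within a factor of 16, and show that averaging and convexity are both necessary.
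- We bound the risk of two typical methods under adversarial requirements, independently of the number of targets and the dimension of the requirement.

## 2. Related Work

**Vector contraction.** Applied to $\ell_\infty$-Lipschitz losses, the inequality of Maurer (2016) gives the term $c\,\hat{\mathfrak R}_{[c]\times D}(\mathcal P(\mathcal F))$. Lei et al. (2019) and Reeve & Kabán (2020) obtain $\sqrt c\,\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F))\log^{3/2}(nc)$. Foster & Rakhlin (2019) obtain $\sqrt c\max_j\widetilde{\mathfrak R}_n(\mathcal F_j)\log^{3/2+\eta}n$. Proposition 3.2 shows that our term is at most a constant times each of these, even with their logarithms deleted. The Hamming loss at one fixed requirement splits over targets, and logarithm-free bounds for it are known (Wu & Zhu, 2020).

**Convex learning without uniform convergence.** Empirical risk minimization can fail on convex problems that regularization or stochastic gradient descent solves (Shalev-Shwartz et al., 2010). Those algorithms give target-independent rates for Euclidean linear classes (see Mustafa et al., 2021). For general norms, Sridharan (2012) bounds the optimal rate from below by Rademacher complexity and from above by its martingale analogue, which can be much larger. Carmon et al. (2024) obtain a Rademacher upper bound with an additional dimension term. To our knowledge, no dimension-free upper bound by ordinary Rademacher complexity was known for general classes. Our matching lower bound adapts a standard argument from this line of work.

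**Bagging.** Averaging over resamples is due to Breiman (1996), and the subsampling version was studied by Bühlmann & Yu (2002). Soloff et al. (2024a; 2024b) proved that it stabilizes every bounded real-valued or Hilbert-valued algorithm. Their result is the closest precursor of Lemma 4.4. Montasser (2026) uses bagging to learn binary VC classes robustly with sample complexity linear in the VC dimension. We convert leave-one-out bounds into high-probability bounds by the forward and reverse martingale method of Aden-Ali et al. (2023), which Dughmi et al. (2025) extended to agnostic learning.

## 3. Preliminaries

Let $D=((x_i,y_i))_{i\le n}$ be an i.i.d. sample from a distribution $P$ on $\mathcal X\times\mathcal Y$, and let $D_t$ consist of its first $t$ examples. All quantities below are assumed measurable.

### 3.1. Controllable Learning

A controllable learner outputs a score $f_j^z(x)$ for each requirement $z\in\mathcal Z$ and target $j\in[c]$. We index the outputs by $J=[c]$ when the requirement is fixed and by $J=\mathcal Z\times[c]$ otherwise. A learner is then a map $f:\mathcal X\to\ell_\infty(J)$, and $\mathcal F$ is any nonempty class of such maps. For a loss $\ell:\ell_\infty(J)\times\mathcal Y\to[0,\infty)$, the expected and empirical risks are $R(f)$ and $\widehat R_D(f)$. We put $R^*=\inf_{f\in\mathcal F}R(f)$.

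A **training algorithm** $\mathcal A$ maps each finite multiset of examples, including the empty one, to a member of $\mathcal F$. It may use a random seed with finitely many values, which covers stochastic gradient methods with random shuffling. **ERM** denotes a deterministic algorithm that minimizes the empirical risk. We assume that minimizers exist. Using $\eta$-approximate minimizers adds at most $2\eta$ in Theorems 4.6 and 4.9.

For a dataset $S$ of size $m$, draw uniform signs $\epsilon_1,\dots,\epsilon_m$, let $B=\{i:\epsilon_i=1\}$, and train $h=\mathcal A(S_B)$ on the selected examples. Define

$$
\bar f_S=\mathbb E[h],\qquad
\widehat T_S=\frac2m\,\mathbb E\sum_{i\in B}\ell(h(x_i),y_i),\qquad
L_S=\frac1m\sum_{i=1}^m\ell(\bar f_{S\setminus i}(x_i),y_i),
$$

where the expectations are over the signs and the seed. We call $\bar f_S$ the **half-sample average**. The quantity $\widehat T_S$ is a weighted mean of the training risks of its members, and $L_S$ is its leave-one-out risk. Our final predictor is

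$$
\hat f=\sum_{t=1}^n q_t\,\bar f_{D_{t-1}},\qquad q_t=\frac{2t}{n(n+1)}.
$$

It lies in the convex hull $\operatorname{conv}\mathcal F$. We write $\widehat T=\sum_t q_t\widehat T_{D_t}$.

### 3.2. Related Evaluation Metrics

Given per-target losses $\ell_j\ge0$ and weights $v_j(z)\in[0,V]$, the **weighted Hamming** and **weighted Chebyshev** losses are

$$
\ell_W^z=\frac1c\sum_{j=1}^c v_j(z)\,\ell_j(f_j^z(x),y_j),\qquad
\ell_C^z=\max_{j\in[c]}v_j(z)\,\ell_j(f_j^z(x),y_j).
$$

Their **worst-case versions** are $\sup_z\ell_W^z$ and $\sup_z\ell_C^z$. A risk bound for a worst-case version covers every rule for choosing the requirement, including rules that inspect the training data and the test example.

### 3.3. Related Complexity Measures

For a real-valued class, $\hat{\mathfrak R}_D$ is the empirical Rademacher complexity, and $\widetilde{\mathfrak R}_m$ is its supremum over all $m$-tuples from the domain. The projection class $\mathcal P(\mathcal F)$ regards each $f$ as a real function on $J\times\mathcal X$. The class $\mathcal F_j$ consists of the scores of target $j$, regarded as functions of $x$, or of $(z,x)$ when the requirement varies.

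Let $G$ be a nonempty symmetric set of finitely supported vectors in the unit ball of $\ell_1(J)$, and put $\|u\|_G=\sup_{g\in G}\langle g,u\rangle$. We use two choices:

- $G_\infty$ consists of the signed coordinate vectors and gives the $\ell_\infty$ norm.
- $G_1$ consists of the vectors $\{\pm1/c\}^c$ supported on a single requirement and gives $\sup_z\frac1c\sum_j|u_j^z|$.

**Definition 3.1.** The **linearized complexity** of $\mathcal F$ on inputs $X=(x_1,\dots,x_m)$ and its worst-case version are

$$
\hat\rho_X=\sup_{g_1,\dots,g_m\in G}\ \mathbb E_\epsilon\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\epsilon_i\langle g_i,f(x_i)\rangle,\qquad
\rho_m=\sup_X\hat\rho_X .
$$

For a dataset $S$, we evaluate $\hat\rho_S$ on its inputs. When $G=G_\infty$, each example contributes one output coordinate, so $\rho_m=\widetilde{\mathfrak R}_m(\mathcal P(\mathcal F))$.

**Proposition 3.2.** *For $J=[c]$ and $G=G_\infty$,*

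$$
\rho_n\le\sqrt{2c}\,\widetilde{\mathfrak R}_{nc}(\mathcal P(\mathcal F)),\qquad
\rho_n\le2\sqrt c\max_j\widetilde{\mathfrak R}_n(\mathcal F_j),\qquad
\hat\rho_D\le c\,\hat{\mathfrak R}_{[c]\times D}(\mathcal P(\mathcal F)).
$$

*For $G=G_1$ and either choice of $J$, we have $\rho_n\le\frac1c\sum_j\widetilde{\mathfrak R}_n(\mathcal F_j)$.*

## 4. General Bounds for Controllable Learning

We state the assumptions, the contraction inequality and the main theorem, and then turn to optimality and fast rates. All proofs are in the appendix.

**Assumption 4.1.** For all $f\in\operatorname{conv}\mathcal F$ and all $(x,y)$, we have $\|f(x)\|_\infty\le E$ and $\ell(f(x),y)\le M$.

**Assumption 4.2.** For all $u,u',y$, we have $|\ell(u,y)-\ell(u',y)|\le\mu\|u-u'\|_G$.

For $G=G_\infty$, this is the Lipschitz assumption behind (1). We call $\ell$ *convex* if it is convex in its first argument.

**Proposition 4.3.** *Let each $\ell_j$ be convex and $\mu_0$-Lipschitz. Then all losses of Subsection 3.2 are convex and satisfy Assumption 4.2 with $\mu=\mu_0V$ and $G=G_\infty$. The two Hamming losses also satisfy it with $G=G_1$.*

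**Lemma 4.4** (Vector contraction for half-sample averages). *Let $\mathcal F$ be bounded. For every training algorithm, every dataset $S$ of size $m$ and all inputs $X'=(x_1',\dots,x_m')$,*

$$
\frac1m\sum_{i=1}^m\|\bar f_S(x_i')-\bar f_{S\setminus i}(x_i')\|_G\le\hat\rho_{X'}, \tag{3}
$$

$$
\frac1m\sum_{i=1}^m\|\bar f_S(x_i')-\bar f_{S\setminus i}(x_i')\|_G^2\le8\rho_m^2. \tag{4}
$$

*Under Assumption 4.2,*

$$
|L_S-\widehat R_S(\bar f_S)|\le\mu\hat\rho_S. \tag{5}
$$

*If the loss is also convex, then*

$$
L_S\le\widehat T_S+2\mu\hat\rho_S. \tag{6}
$$

*For ERM, $\widehat T_S\le\widehat R_S(f)$ for every $f\in\mathcal F$.*

*Remark 4.5.* In a uniform convergence proof, the coordinate that attains the $\ell_\infty$ norm varies with the Rademacher signs, so all $c$ coordinates must be controlled together. In (3), the signs are averaged out before the norm is taken, and one fixed coordinate per example suffices. This step is the classical duality between Rademacher averages and first-order Fourier coefficients (Maurey & Pisier, 1976). The further observation in (6) is that, for convex losses, this stability costs nothing in training risk.

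**Theorem 4.6** (Main theorem). *Let Assumptions 4.1 and 4.2 hold, let $0<\delta<1$, and put $\varepsilon_\delta=3M\sqrt{\ln(2/\delta)/(2n)}$.*

*(a) If the loss is convex and $\mathcal A$ is ERM, then with probability at least $1-\delta$, for all $f\in\mathcal F$,*

$$
R(\hat f)\le\widehat R_D(f)+4\mu\hat\rho_D+\varepsilon_\delta .
$$

*(b) If the loss is convex and $\mathcal A$ is any training algorithm, then with probability at least $1-\delta$,*

$$
R(\hat f)\le\widehat T+4\mu\hat\rho_D+\varepsilon_\delta .
$$

*(c) For any training algorithm, without convexity, $\big|\mathbb E[R(\bar f_D)-\widehat R_D(\bar f_D)]\big|\le2\mu\rho_n$. In addition, with probability at least $1-\delta$,*

$$
\sum_tq_tR(\bar f_{D_{t-1}})\le\sum_tq_t\widehat R_{D_t}(\bar f_{D_t})+2\mu\hat\rho_D+\varepsilon_\delta .
$$

*Remark 4.7.* Part (a) with $G=G_\infty$ implies (2), and its complexity term is evaluated on the observed inputs. The gain over (1) can be polynomial in $c$. If $\widetilde{\mathfrak R}_m(\mathcal P(\mathcal F))\asymp m^{-\alpha}$ with $\alpha<1/2$, then (1) contains $c^{1/2-\alpha}n^{-\alpha}$ before logarithms, whereas (2) contains $n^{-\alpha}$.

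For heads $\|w_j\|_2\le\Lambda$ on fixed features of norm at most $A$, we have $\widetilde{\mathfrak R}_n(\mathcal F_j)\le\Lambda A/\sqrt n$. Our term for either Hamming loss is then at most $4\mu_0V\Lambda A/\sqrt n$. Gradient methods also attain this order in that linear case. Theorem 4.6 extends it to learned representations (Section 5).

*Remark 4.8.* For $J=[c]$, the predictor $\hat f$ can be approximated by sampling. Draw $t$ with probability $q_t$, train on a uniformly random subset of $D_{t-1}$, and average $N$ independent runs. Given $D$ and $x$, each coordinate of the error is sub-Gaussian with variance proxy $E^2/N$. The expected risk therefore exceeds $R(\hat f)$ by at most $\mu E\sqrt{2\ln(2c)/N}$. The logarithm of $c$ affects the ensemble size but not the number of examples.

The next result shows that $\rho_n$ is the correct quantity for each individual class. Define

$$
\mathfrak M_n(\mathcal F)=\sup_\ell\ \inf_{\tilde f}\ \sup_P\ \big(\mathbb E R(\tilde f)-R^*\big).
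$$

Here $\ell$ ranges over convex losses, on any label space, that satisfy Assumption 4.2 and are bounded on $\operatorname{conv}\mathcal F$. The infimum is over all learners with values in $\operatorname{conv}\mathcal F$.

**Theorem 4.9.** *For every bounded class $\mathcal F$, every $G$ and every $n$,*

$$
\tfrac18\,\mu\rho_n\le\mathfrak M_n(\mathcal F)\le2\mu\rho_n .
$$

*The half-sample average of ERM achieves the upper bound.*

Compared with (1), the bound (2) concerns an averaged predictor and assumes convexity. Neither change can be avoided.

**Theorem 4.10.** *For each $c\ge4$, there is a class $\mathcal F$ with $J=[c]$ and $\widetilde{\mathfrak R}_m(\mathcal P(\mathcal F))\le1/\sqrt m$ for all $m$, such that*

$$
\sup_P\big(\mathbb ER(\tilde f)-R^*\big)\ge\frac1{32}\min\Big\{1,\sqrt{\frac{\ln c}{n}}\Big\}
$$

*holds in both of the following cases:*

*(a) for a convex loss and every learner $\tilde f$ with values in $\mathcal F$;*

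*(b) for a non-convex loss and every learner $\tilde f$ whatsoever.*

*Both losses satisfy Assumptions 4.1 and 4.2 with $G=G_\infty$ and $\mu=M=E=1$.*

*Remark 4.11.* Applied to ERM, part (a) rules out a target-independent bound valid for all members of $\mathcal F$. The class in the proof consists of thresholds and has Littlestone dimension $\lfloor\log_2c\rfloor$. Its worst-case average online regret is therefore also of order at least $\min\{1,\sqrt{\ln c/n}\}$ (Ben-David et al., 2009). Theorem 4.9 nevertheless gives excess risk at most $2\mu/\sqrt n$ for every convex $\mu$-Lipschitz loss and every $c$.

**Theorem 4.12** (Fast rates). *Let Assumption 4.1 hold. Suppose that $\ell$ is convex and $\sqrt\ell$ is $\lambda$-Lipschitz with respect to $\|\cdot\|_G$. For ERM,*

$$
\sqrt{\mathbb ER(\bar f_D)}\le\sqrt{R^*}+4\sqrt2\,\lambda\rho_n .
$$

*For any training algorithm and any fixed $\eta\in(0,1]$, with probability at least $1-\delta$,*

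$$
R(\hat f)\le(1+3\eta)\widehat T+\frac1\eta\Big(1024\lambda^2\rho_n^2+\frac{8M\ln(2/\delta)}n\Big).
$$

*Remark 4.13.* The hypothesis holds for the square of any nonnegative convex Lipschitz loss. It also holds for softmax cross-entropy with $G=G_\infty$ and $\lambda=1$, since $\|\nabla\ell\|_1=2(1-e^{-\ell})\le2\sqrt\ell$. The corresponding uniform bounds of Srebro et al. (2010) and Reeve & Kabán (2020) contain a cubed logarithm in the fast term. Theorem 4.12 thus improves the rate even when $c=1$.

## 5. General Bounds for Typical Controllable Learning Methods

We now let the requirement vary and allow the representation to be learned. Let $\mathcal H$ be the class of ReLU networks $h(u)=\sigma(W_L\sigma(\cdots\sigma(W_1u)))$ with $\|W_l\|_F\le B_F$. Put $\kappa=(1+\sqrt{2(L+1)\ln2})B_F^L$.

**Embedding-based methods** concatenate the input with an encoding of the requirement:

$$
f_j^z(x)=\langle w_j,h([x;\psi(z)])\rangle,\qquad h\in\mathcal H,\quad\sum_j\|w_j\|_2^2\le\Lambda^2 .
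$$

The encoder $\psi$ is fixed, $\|x\|_2\le r_x$ and $\|\psi(z)\|_2\le r_z$. Put $r=\sqrt{r_x^2+r_z^2}$.

**Hypernetwork-based methods** generate prediction weights from the requirement:

$$
f_j^z(x)=\langle\Theta_jh(z),\phi(x)\rangle,\qquad h\in\mathcal H,\quad\sum_j\|\Theta_j\|_F^2\le\Lambda^2 .
$$

The feature map $\phi$ is fixed, $\|\phi(x)\|_2\le r_x$ and $\|z\|_2\le r_z$. Put $r=r_xr_z$.

**Theorem 5.1.** *For either class, with $J=\mathcal Z\times[c]$, we have $\widetilde{\mathfrak R}_n(\mathcal P(\mathcal F))\le\sqrt2\Lambda\kappa r/\sqrt n$. Hence, under Assumption 4.1, for any training algorithm and any loss in Proposition 4.3, with probability at least $1-\delta$,*

$$
R(\hat f)\le\widehat T+\frac{4\sqrt2\,\mu_0V\Lambda\kappa r}{\sqrt n}+3M\sqrt{\frac{\ln(2/\delta)}{2n}} .
$$

*For the two Hamming losses, the risk bound remains valid when each head is bounded by $\Lambda$ separately.*

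The bound includes the worst-case losses. It involves neither $c$ nor the dimension or covering numbers of $\mathcal Z$.

## 6. Discussion

Our guarantees concern an ensemble, which requires repeated training and need not belong to $\mathcal F$. If a single member of a non-convex class must be deployed, uniform bounds such as (1) remain relevant, and Theorem 4.10 shows that they must depend on $c$ in general.

The results also apply outside controllable learning. Take $\mathcal X$ to be a point, $\mathcal F$ a bounded convex subset of a normed space, and $J$ the dual unit ball. Our proofs evaluate the loss only on $\operatorname{conv}\mathcal F$. Theorem 4.9 therefore shows that, in every normed space, Lipschitz stochastic convex optimization has the same minimax rate as stochastic linear optimization, within a factor of 16.

## 7. Conclusion

We proved a vector-contraction inequality with constant one for half-sample averages. For convex losses, it removes the logarithms and the explicit dependence on the number of task targets from the general bound for controllable learning, and it identifies the minimax rate of every class. It remains open how few training runs suffice to attain this rate for a given class.

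## References

- Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., and Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. FOCS, 2023.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. COLT, 2009.
- Breiman, L. Bagging predictors. *Machine Learning*, 1996.
- Bühlmann, P. and Yu, B. Analyzing bagging. *Annals of Statistics*, 2002.
- Carmon, D., Livni, R., and Yehudayoff, A. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.
- Dughmi, S., Kalayci, Y., and York, G. Is transductive learning equivalent to PAC learning? ALT, 2025.
- Foster, D. J. and Rakhlin, A. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
- Golowich, N., Rakhlin, A., and Shamir, O. Size-independent sample complexity of neural networks. COLT, 2018.
- Latała, R. and Oleszkiewicz, K. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 1994.
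- Lei, Y., Dogan, Ü., Zhou, D.-X., and Kloft, M. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 2019.
- Maurer, A. A vector-contraction inequality for Rademacher complexities. ALT, 2016.
- Maurey, B. and Pisier, G. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Mathematica*, 1976.
- Montasser, O. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026 (cited from memory).
- Mustafa, W., Lei, Y., Ledent, A., and Kloft, M. Fine-grained generalization analysis of structured output prediction. arXiv:2106.00115, 2021.
- Reeve, H. W. J. and Kabán, A. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.
- Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. Learnability, stability and uniform convergence. *JMLR*, 2010.
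- Soloff, J. A., Barber, R. F., and Willett, R. Bagging provides assumption-free stability. *JMLR*, 2024a.
- Soloff, J. A., Barber, R. F., and Willett, R. Stability via resampling: statistical problems beyond the real line. Preprint, 2024b.
- Srebro, N., Sridharan, K., and Tewari, A. Smoothness, low noise and fast rates. NeurIPS, 2010.
- Sridharan, K. Learning from an optimization viewpoint. arXiv:1204.4145, 2012.
- Wu, G. and Zhu, J. Multi-label classification: do Hamming loss and subset accuracy really conflict with each other? NeurIPS, 2020.
- Zhang, Y.-F., Zhang, X., and Zhang, M.-L. Generalization analysis for controllable learning. ICML, 2025.

# A. Appendix

## A.1. Appendix Outline

Appendix A.2 collects standard tools and proves Proposition 3.2. Appendix A.3 proves the results of Section 4 in order. Appendix B proves Theorem 5.1.

## A.2. Preliminaries

**Lemma A.1** (Latała & Oleszkiewicz, 1994). *For vectors $v_i$ in a normed space,*

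$$
\mathbb E\Big\|\sum_i\epsilon_iv_i\Big\|^2\le2\Big(\mathbb E\Big\|\sum_i\epsilon_iv_i\Big\|\Big)^2.
$$

*In particular, $\mathbb E|\epsilon_1+\dots+\epsilon_k|\ge\sqrt{k/2}$.*

**Lemma A.2** (Azuma–Hoeffding). *Let $(U_t)$ be adapted to a filtration, with $U_t$ in a fixed interval of length $b_t$. With probability at least $1-\delta$,*

$$
\sum_t\big(U_t-\mathbb E[U_t\mid\text{past}]\big)\le\sqrt{\tfrac12\ln(1/\delta)\sum\nolimits_tb_t^2}.
$$

For bounded functions $a_1,\dots,a_m:\mathcal F\to\mathbb R$, write $W((a_i)_i)=\mathbb E\sup_f\sum_i\epsilon_ia_i(f)$.

**Lemma A.3.**

*(i) If $|s_i|\le1$, then $W((s_ia_i)_i)\le W((a_i)_i)$. In particular, deleting terms cannot increase $W$.*

*(ii) If each $a_i$ is listed $k_i\ge0$ times, the resulting value of $W$ is at least $W((\sqrt{k_i/2}\,a_i)_i)$.*

*(iii) The sequence $m\rho_m$ is nondecreasing and $\rho_m$ is nonincreasing. Moreover, $\rho_m\le\sqrt{2k}\,\rho_{km}$ for every positive integer $k$, and $\rho_m\le2\sqrt{n/m}\,\rho_n$ for $m\le n$.*

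*Proof.* (i) The left side is convex in $s\in[-1,1]^m$ and equals the right side at every vertex.

(ii) The coefficient of $a_i$ is a sum $Z_i$ of $k_i$ signs. It has the distribution of $\epsilon_i|Z_i|$ with an independent sign $\epsilon_i$. By Jensen's inequality, replacing each $|Z_i|$ by its mean does not increase the expected supremum. Now apply Lemma A.1 and (i).

(iii) The first claim follows from (i). Writing $\sum_{i\le m+1}=\frac1m\sum_{k\le m+1}\sum_{i\ne k}$ and bounding each inner sum separately gives $\rho_{m+1}\le\rho_m$. Part (ii) gives $km\rho_{km}\ge\sqrt{k/2}\,m\rho_m$. For the last claim, take $k=\lceil n/m\rceil\le2n/m$ and use $\rho_{km}\le\rho_n$. ∎

**Proof of Proposition 3.2.** The first inequality is Lemma A.3(iii) with $k=c$.

For the second, suppose coordinate $j$ is selected for $n_j$ examples. Split the supremum over coordinates and apply Lemma A.3(iii) to each scalar class $\mathcal F_j$. The unnormalized complexity is at most

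$$
\sum_{j:n_j>0}n_j\widetilde{\mathfrak R}_{n_j}(\mathcal F_j)\le\sum_j2\sqrt{n_jn}\,\widetilde{\mathfrak R}_n(\mathcal F_j)\le2n\sqrt c\max_j\widetilde{\mathfrak R}_n(\mathcal F_j).
$$

The third inequality follows by deleting all but $n$ of the $nc$ terms indexed by $[c]\times D$. For $G_1$, split the supremum over $j$ and, in each resulting term, absorb the signs of the $g_i$ into the $\epsilon_i$. ∎

## A.3. General Bounds for Controllable Learning

### A.3.1. Proof of Proposition 4.3

Nonnegative combinations and suprema preserve convexity. Replacing the scores $u$ by $u'$ changes $\ell_W^z$ by at most $\frac{\mu_0V}c\sum_j|u_j^z-u_j'^z|$, and changes $\ell_C^z$ by at most $\mu_0V\max_j|u_j^z-u_j'^z|$. For the worst-case versions, use $|\sup_z a_z-\sup_z b_z|\le\sup_z|a_z-b_z|$. Finally, $\|\cdot\|_{G_1}\le\|\cdot\|_\infty$. ∎

### A.3.2. Proof of Lemma 4.4

**Proof Sketch.** The signs that select the subsample serve as Rademacher variables. Deleting example $i$ changes the average by its correlation with the $i$-th sign. For a convex loss, the members trained with example $i$ then certify the members trained without it.

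**Step 1: deleting an example.** Define

$$
f_i^\pm=\mathbb E[h\mid\epsilon_i=\pm1],\qquad\Delta_i=\mathbb E[\epsilon_ih]=\tfrac12(f_i^+-f_i^-).
$$

Given $\epsilon_i=-1$, the set $B$ is a uniform subset of the other indices, so $f_i^-=\bar f_{S\setminus i}$. Since $\bar f_S=\frac12(f_i^++f_i^-)$,

$$
\bar f_S-\bar f_{S\setminus i}=\Delta_i,\qquad f_i^+-\bar f_{S\setminus i}=2\Delta_i. \tag{7}
$$

**Step 2: proof of (3).** Fix $g_1,\dots,g_m\in G$. Put $a_i(f)=\langle g_i,f(x_i')\rangle$ and $d_i=\langle g_i,\Delta_i(x_i')\rangle$. Because $h\in\mathcal F$ for every outcome,

$$
\sum_id_i=\mathbb E\sum_i\epsilon_ia_i(h)\le W((a_i)_i)\le m\hat\rho_{X'}.
$$

Taking the supremum over the $g_i$ proves (3).

**Step 3: proof of (4).** With the same notation, let $s=(\frac1m\sum_id_i^2)^{1/2}$, and assume $s>0$. Put $k_i=\lceil d_i^2/s^2\rceil$. Then $\sum_ik_i\le2m$ and $|d_i|\le s\sqrt{k_i}$. By Lemma A.3,

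$$
ms^2=\mathbb E\sum_i\epsilon_id_ia_i(h)\le W((d_ia_i)_i)\le\sqrt2\,s\,W\big((\sqrt{k_i/2}\,a_i)_i\big)\le\sqrt2\,s\cdot2m\rho_{2m}.
$$

Hence $s^2\le8\rho_m^2$. Taking the supremum over the $g_i$ proves (4).

**Step 4: the losses.** Inequality (5) follows from Assumption 4.2 and (3) with $x_i'=x_i$. For a convex loss, Jensen's inequality gives

$$
\frac1m\sum_i\ell(f_i^+(x_i),y_i)\le\frac1m\sum_i\mathbb E[\ell(h(x_i),y_i)\mid i\in B]=\widehat T_S. \tag{8}
$$

By (7),

$$
\ell(\bar f_{S\setminus i}(x_i),y_i)\le\ell(f_i^+(x_i),y_i)+2\mu\|\Delta_i(x_i)\|_G.
$$

Averaging over $i$ and using (3) and (8) proves (6).

For ERM and any $f\in\mathcal F$, we have $\sum_{i\in B}\ell(h(x_i),y_i)\le\sum_{i\in B}\ell(f(x_i),y_i)$ for every $B$. Taking expectations gives $\widehat T_S\le\widehat R_S(f)$. ∎

### A.3.3. Proof of Theorem 4.6

**Proof Sketch.** Consider the loss of $\bar f_{D_{t-1}}$ on example $t$. Its conditional mean is the true risk when the sample is revealed forwards, and the leave-one-out risk when it is revealed backwards. Lemma 4.4 controls the latter.

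**Step 1: the weights.** We have $\sum_tq_t=1$ and

$$
\sum_tq_t^2=\frac{2(2n+1)}{3n(n+1)}\le\frac4{3n}.
$$

Lemma A.3(i) gives $t\hat\rho_{D_t}\le n\hat\rho_D$, so

$$
\sum_tq_t\hat\rho_{D_t}\le2\hat\rho_D. \tag{9}
$$

Put $\xi_t=\ell(\bar f_{D_{t-1}}(x_t),y_t)\in[0,M]$ and $\omega=M\sqrt{2\ln(2/\delta)/(3n)}$. Note that $\frac52\omega\le\varepsilon_\delta$.

**Step 2: the forward martingale.** We have $\mathbb E[\xi_t\mid D_{t-1}]=R(\bar f_{D_{t-1}})$. By Lemma A.2 applied to $-q_t\xi_t$, with probability at least $1-\delta/2$,

$$
\sum_tq_tR(\bar f_{D_{t-1}})\le\sum_tq_t\xi_t+\omega. \tag{10}
$$

For a convex loss, the left side is at least $R(\hat f)$.

**Step 3: the reverse martingale.** Let $\mathcal B_t$ be generated by the unordered multiset $D_t$ and the ordered examples $t+1,\dots,n$. Then $\mathcal B_n\subseteq\dots\subseteq\mathcal B_0$. The average $\bar f_S$ does not depend on the order of $S$, so $\xi_t$ is $\mathcal B_{t-1}$-measurable.

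Given $\mathcal B_t$, example $t$ is a uniform element of the multiset $D_t$. Thus $\mathbb E[\xi_t\mid\mathcal B_t]=L_{D_t}$. Applying Lemma A.2 in the order $t=n,\dots,1$ gives, with probability at least $1-\delta/2$,

$$
\sum_tq_t\xi_t\le\sum_tq_tL_{D_t}+\omega. \tag{11}
$$

Combining (9), (10) and (11) with (6) proves (b). Using (5) in place of (6) proves the high-probability statement in (c).

**Step 4: proof of (a).** Let $f^\circ=\mathcal A(D)$, which is $\mathcal B_n$-measurable, and put $\zeta_t=\ell(f^\circ(x_t),y_t)$. Then $\mathbb E[\zeta_t\mid\mathcal B_t]=\widehat R_{D_t}(f^\circ)$.

Apply the argument of Step 3 to $\xi_t-\zeta_t/2\in[-M/2,M]$. Lemma 4.4 gives $L_{D_t}\le\widehat R_{D_t}(f^\circ)+2\mu\hat\rho_{D_t}$. Together with (9), this shows that with probability at least $1-\delta/2$,

$$
\sum_tq_t\xi_t\le\frac12\sum_tq_t\big(\zeta_t+\widehat R_{D_t}(f^\circ)\big)+4\mu\hat\rho_D+\frac32\omega .
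$$

The coefficient of $\zeta_i$ on the right is

$$
\frac12\Big(q_i+\sum_{t\ge i}\frac{q_t}t\Big)=\frac{i+(n-i+1)}{n(n+1)}=\frac1n .
$$

The first term on the right therefore equals $\widehat R_D(f^\circ)=\min_{f\in\mathcal F}\widehat R_D(f)$. Combining with (10) proves (a).

**Step 5: the expected gap in (c).** By independence, $\mathbb EL_D=\frac1n\sum_i\mathbb ER(\bar f_{D\setminus i})$. Apply (3) with every $x_i'$ equal to a test input $x$, and integrate over the test example. This gives

$$
\Big|R(\bar f_D)-\frac1n\sum_iR(\bar f_{D\setminus i})\Big|\le\mu\rho_n .
$$

Taking expectations and using (5) completes the proof. ∎

### A.3.4. Proof of Theorem 4.9

**Upper bound.** Let $S$ be an i.i.d. sample of size $n+1$, and let $\mathcal A$ be ERM. For every $f\in\mathcal F$, Lemmas 4.4 and A.3 give

$$
\mathbb ER(\bar f_D)=\mathbb EL_S\le\mathbb E\widehat R_S(f)+2\mu\rho_{n+1}\le R(f)+2\mu\rho_n .
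$$

**Lower bound.** Take $\mathcal Y=G$ and $\ell(u,g)=\mu\max\{0,E-\langle g,u\rangle\}$. This loss is convex and satisfies Assumption 4.2. On the outputs of $\operatorname{conv}\mathcal F$, it equals $\mu(E-\langle g,u\rangle)$ and is at most $2\mu E$.

Fix pairs $(x_i,g_i)$ for $i\in[n]$, and put $a_i(f)=\langle g_i,f(x_i)\rangle$. Draw independent uniform signs $\sigma_{ik}$ for $(i,k)\in[n]\times[8]$. Let $P_\sigma$ be the law of $(x_i,\sigma_{ik}g_i)$ for a uniform index $(i,k)$. Its risk is

$$
R_\sigma(f)=\mu E-\frac\mu{8n}\sum_{i,k}\sigma_{ik}a_i(f).
$$

By Lemma A.3(ii),

$$
\mathbb E\sup_{f\in\mathcal F}\sum_{i,k}\sigma_{ik}a_i(f)\ge2W((a_i)_i).
$$

Generate the training sample by drawing $n$ indices independently of $\sigma$, and let $I$ be the set of indices drawn. Given these draws, the learner's output $\tilde f$ is independent of the signs outside $I$. Since $\tilde f\in\operatorname{conv}\mathcal F$ and $|I|\le n$,

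$$
\mathbb E\sum_{i,k}\sigma_{ik}a_i(\tilde f)=\mathbb E\sum_{(i,k)\in I}\sigma_{ik}a_i(\tilde f)\le\mathbb E\big[|I|\rho_{|I|}\big]\le n\rho_n .
$$

The excess risk, averaged over $\sigma$, is thus at least $\frac\mu{8n}\big(2W((a_i)_i)-n\rho_n\big)$. The supremum of $W((a_i)_i)$ over the pairs $(x_i,g_i)$ is $n\rho_n$, which proves the claim. ∎

### A.3.5. Proof of Theorem 4.10

**Step 1: the class.** Let $\mathcal X$ be a point, and let $\mathcal F=\{f^{(1)},\dots,f^{(c)}\}$ with $f_j^{(k)}=\mathbf 1[j\le k]$. Given $m$ coordinates, sort them. Each Rademacher sum is then a partial sum of a simple random walk $Z_0,\dots,Z_m$. By the reflection principle,

$$
\mathbb E\max_lZ_l=\sum_{a\ge1}\Pr(\max_lZ_l\ge a)\le\sum_{a\ge1}2\Pr(Z_m\ge a)=\mathbb E|Z_m|\le\sqrt m .
$$

Hence $\widetilde{\mathfrak R}_m(\mathcal P(\mathcal F))\le1/\sqrt m$.

**Step 2: proof of (a).** Labels are sets $y\subseteq[c]$. With $u_{c+1}=0$, define

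$$
\ell(u,y)=\tfrac12\max\big(\{0\}\cup\{u_j-u_{j+1}:j\in y\}\big).
$$

This loss is convex and 1-Lipschitz, and $\ell(f^{(k)},y)=\frac12\mathbf 1[k\in y]$.

Put $\eta=\frac14\min\{1,\sqrt{\ln c/n}\}$ and draw $K$ uniformly from $[c]$. Under $P_K$, each index belongs to $y$ independently, with probability $\frac12-\eta$ for $K$ and $\frac12$ for every other index. Any output $f^{(k)}$ with $k\ne K$ has excess risk $\eta/2$.

The Kullback–Leibler divergence of $P_K$ from the uniform law on subsets is at most $4\eta^2$. The mutual information between $K$ and $D$ is therefore at most $4n\eta^2\le\frac14\ln c$. By Fano's inequality, any learner identifies $K$ with probability at most

$$
\frac{\frac14\ln c+\ln2}{\ln c}\le\frac34.
$$

The excess risk, averaged over $K$, is at least $\eta/8$.

**Step 3: proof of (b).** Define

$$
\ell'(u,y)=\min\big(\{\tfrac12\}\cup\{\|u-f^{(k)}\|_\infty:k\notin y\}\big).
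$$

This loss is 1-Lipschitz and agrees with $\ell$ on $\mathcal F$. Distinct members of $\mathcal F$ are at distance one, so each $u$ is at distance less than $\frac12$ from at most one of them. Replace $u$ by that member, or by any member if there is none. This does not increase $\ell'(u,y)$ for any $y$. Every learner is thus dominated by one with values in $\mathcal F$, and Step 2 applies. ∎

### A.3.6. Proof of Theorem 4.12

**Step 1: the leave-one-out bound.** By (7),

$$
\sqrt{\ell(\bar f_{S\setminus i}(x_i),y_i)}\le\sqrt{\ell(f_i^+(x_i),y_i)}+2\lambda\|\Delta_i(x_i)\|_G .
$$

Minkowski's inequality, (8) and (4) give, for every $S$ of size $m$,

$$
\sqrt{L_S}\le\sqrt{\widehat T_S}+4\sqrt2\,\lambda\rho_m. \tag{12}
$$

Take $L^2$ norms over an i.i.d. sample $S$ of size $n+1$. We have $\mathbb EL_S=\mathbb ER(\bar f_D)$, and $\mathbb E\widehat T_S\le R^*$ for ERM. Since $\rho_{n+1}\le\rho_n$, the first claim follows.

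**Step 2: concentration.** For $U\in[0,1]$ and real $\beta$, convexity gives $\mathbb Ee^{\beta U}\le\exp((e^\beta-1)\mathbb EU)$. Let $b=2M/n$, so that $q_t\xi_t/b\in[0,1]$, and let $\beta=\ln(1+\eta)$.

Apply this inequality conditionally, with $-\beta$ along the forward filtration and with $\beta$ along the reverse filtration of A.3.3. By Markov's inequality, both of the following hold with probability at least $1-\delta$:

$$
(1-e^{-\beta})\sum_tq_tR(\bar f_{D_{t-1}})\le\beta\sum_tq_t\xi_t+b\ln\frac2\delta,
$$

$$
\beta\sum_tq_t\xi_t\le(e^\beta-1)\sum_tq_tL_{D_t}+b\ln\frac2\delta .
$$

Since $1-e^{-\beta}=\eta/(1+\eta)$ and the loss is convex,

$$
R(\hat f)\le(1+\eta)\sum_tq_tL_{D_t}+\frac{8M\ln(2/\delta)}{\eta n}.
$$

By (12), $L_{D_t}\le(1+\eta)\widehat T_{D_t}+32(1+1/\eta)\lambda^2\rho_t^2$. Lemma A.3(iii) gives $\rho_t^2\le4n\rho_n^2/t$, so $\sum_tq_t\rho_t^2\le8\rho_n^2$. The claim follows from $(1+\eta)^2\le1+3\eta\le4$. ∎

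# B. General Bounds for Typical Controllable Learning Methods

## B.1. Proof of Theorem 5.1

Theorem 1 of Golowich et al. (2018), applied to $\mathcal H$ followed by a linear layer of norm at most one, states that

$$
\mathbb E\sup_{h\in\mathcal H}\Big\|\sum_i\epsilon_ih(u_i)\Big\|_2\le\kappa\Big(\sum_i\|u_i\|_2^2\Big)^{1/2}.
$$

Applying Lemma A.1 to the norm $\sup_h\|\cdot\|_2$ yields

$$
\mathbb E\sup_{h\in\mathcal H}\Big\|\sum_i\epsilon_ih(u_i)\Big\|_2^2\le2\kappa^2\sum_i\|u_i\|_2^2. \tag{13}
$$

Fix triples $(z_i,j_i,x_i)$ for $i\in[n]$, and let $I_j=\{i:j_i=j\}$.

**Embedding-based methods.** Put $u_i=[x_i;\psi(z_i)]$. The Cauchy–Schwarz inequality, Jensen's inequality and (13) give

$$
\mathbb E\sup_f\sum_i\epsilon_if_{j_i}^{z_i}(x_i)\le\Lambda\Big(\sum_j\mathbb E\sup_h\Big\|\sum_{i\in I_j}\epsilon_ih(u_i)\Big\|_2^2\Big)^{1/2}\le\Lambda\kappa r\sqrt{2n}.
$$

**Hypernetwork-based methods.** Applying the same inequalities to the rows of the matrices $\Theta_j$ gives

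$$
\mathbb E\sup_f\sum_i\epsilon_if_{j_i}^{z_i}(x_i)\le\Lambda\Big(\sum_{j,k}\mathbb E\sup_h\Big\|\sum_{i\in I_j}\epsilon_i\phi_k(x_i)h(z_i)\Big\|_2^2\Big)^{1/2}.
$$

In each term, absorb the sign of $\phi_k(x_i)$ into $\epsilon_i$. Positive homogeneity gives $|\phi_k(x_i)|h(z_i)=h(|\phi_k(x_i)|z_i)$. By (13), the right side is at most

$$
\Lambda\Big(2\kappa^2\sum_i\|\phi(x_i)\|_2^2\|z_i\|_2^2\Big)^{1/2}\le\Lambda\kappa r\sqrt{2n}.
$$

Dividing by $n$ proves the complexity bound in both cases. The risk bound follows from Proposition 4.3 and Theorem 4.6(b).

If the heads are bounded separately, the case $c=1$ gives $\widetilde{\mathfrak R}_n(\mathcal F_j)\le\sqrt2\Lambda\kappa r/\sqrt n$ for each $j$. The claim for the Hamming losses then follows from Proposition 3.2 and Theorem 4.6(b) with $G=G_1$. ∎
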